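\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\If}{\leftarrow}
\newcommand{\false}{\mathit{false}}
\newcommand{\Cls}{\mathit{Cls}}
\newcommand{\Gs}{\mathit{Gs}}
\newcommand{\Ps}{\mathit{Ps}}
\newcommand{\Us}{\mathit{Us}}
\newcommand{\Vs}{\mathit{Vs}}
\newcommand{\Ys}{\mathit{Ys}}
\newcommand{\newp}{\mathit{newp}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ep}{\mathcal{E}^{*}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Removing Inductive Data Types from Horn Clauses:\\
Two Counterexamples and a Short Termination Proof\\
for a Repaired Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
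We consider the termination of Algorithm~$\E$ of De~Angelis, Fioravanti,
Pettorossi, and Proietti, which removes inductively defined data structures
from Constrained Horn Clauses. Their main theorem asserts termination when the
clauses have disjoint, quasi-descending slice decompositions and the goals have
distinct variables as arguments of each atom and no sharing cycles.
We show that this theorem is false as stated: there are inputs meeting its
hypotheses on which every execution is infinite, for two independent reasons.
We then change the rule that selects the atom to unfold, and we restrict one
simplification step. For the repaired algorithm we give a short, self-contained
proof of termination under exactly the original hypotheses, with an explicit
bound on the size of the new definitions.
\end{abstract}

\noindent\textbf{Keywords:} constrained Horn clauses, inductively defined data
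types, program transformation, termination.

\section{Introduction}\label{sec:intro}

Many program verification problems can be expressed as satisfiability problems
for constrained Horn clauses (CHCs). Solvers for CHCs tend to work better on
integers and booleans than on lists and trees. For this reason De~Angelis,
Fioravanti, Pettorossi, and Proietti~\cite{DFPP18} designed a fold/unfold
procedure, Algorithm~$\E$, that removes all list and tree arguments while
preserving satisfiability. Their main result, Theorem~3 of~\cite{DFPP18}, states
that $\E$ terminates on a syntactically defined class of inputs, which we call
\emph{admissible}. It is supported by a proof sketch based on five
invariants.\footnote{We refer throughout to the arXiv text of~\cite{DFPP18}.
The journal lists an erratum, dated May 2019, whose text we were unable to
consult.}

Our aim was a simpler proof of that theorem. There is none, because the
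statement is false. What can be proved, and briefly, is the same statement, for
the same class of inputs, about a modified algorithm.

The contributions of this paper are as follows.
(1)~We give two admissible inputs on which every execution of $\E$ is infinite.
One defeats its \emph{Unfold} procedure and the other its \emph{Replace}
procedure (see Sections~\ref{sec:example} and~\ref{sec:results}).
(2)~We define Algorithm~$\Ep$, which orders the goal, always unfolds the
rightmost atom that is not covered by an atom on its left, and lets
\emph{Replace} bind integer and boolean variables only (see
Section~\ref{sec:algorithm}).
(3)~We prove that $\Ep$ preserves satisfiability and terminates on every
admissible input. Termination takes two short lemmas and a count, and relies on
no result of~\cite{DFPP18} (see Section~\ref{sec:results} and the Appendix).
(4)~We show that for list-like types the original \emph{Unfold} procedure may be
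kept, provided that it ignores integer and boolean variables when comparing atoms
and that \emph{Replace} is restricted as above (see Section~\ref{sec:results}).

\section{A List Processing Example}\label{sec:example}

Let \emph{item} be a user-defined type with two constants. The clauses below act
on items, pairs of items, lists of items, and lists of pairs.
\[
\begin{array}{ll}
1. & w([P|\Ps]) \If h(P),\ w(\Ps)\\
2. & h(P) \If h(P)\\
3. & p([\pair{A,B}|\Ps],[Y,Z|\Ys]) \If e(A,Y),\ e(B,Z),\ p(\Ps,\Ys)\\
4. & q(\Ps,[Y|\Ys]) \If e(A,Y),\ p(\Ps,\Ys)\\
5. & \false \If w(\Us),\ p(\Us,\Ys),\ q(\Vs,\Ys),\ w(\Vs)
\end{array}
\]
Let $I_1$ consist of these clauses and of the five facts $w(\Ps)\If$,
$h(P)\If$, $p(\Ps,\Ys)\If$, $q(\Ps,\Ys)\If$, and $e(A,Y)\If$. The facts serve
only to prevent simplifications based on functionality.

In goal~5 the atoms $p$ and $q$ read the same list $[Y_1,Y_2,\ldots]$. The first
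groups its elements as $(Y_1,Y_2),(Y_3,Y_4),\ldots$, and the second as
$Y_1,(Y_2,Y_3),(Y_4,Y_5),\ldots$\ Each pair is handed to an $h$ atom, which
holds it without taking it apart. Unfolding therefore builds a chain
\[
h(\pair{A_1,A_2}),\ e(A_2,Y_2),\ e(B_2,Y_2),\ h(\pair{B_2,B_3}),\
e(B_3,Y_3),\ e(A_3,Y_3),\ h(\pair{A_3,A_4}),\ \ldots
\]
in which consecutive atoms share a variable. Algorithm~$\E$ must put the whole
chain in the body of one definition, and it lengthens the chain at every
iteration. The remedy will be to stop reading the list until $h(\pair{B_2,B_3})$
has released its pair.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of~\cite{DFPP18}. The \emph{basic} types are \emph{int} and
\emph{bool}. The other types are built from constructors, and all types are
inhabited. Arguments of atoms are made of variables and constructors. A clause
has the form $H\If c,B$, where $c$ is a constraint on basic variables and $B$ is
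a conjunction of atoms. It is a \emph{goal} if $H$ is $\false$, and a
\emph{definite clause} if $H$ is an atom. Clauses are interpreted over the
integers, the booleans, and the ground constructor terms.

An \emph{input} is a finite set $\Cls$ of definite clauses together with a finite
set $\Gs$ of goals. It is satisfiable iff the least model of $\Cls$ satisfies
$\Gs$. A predicate $p(X,Y)$, with $X$ and $Y$ tuples, is \emph{functional} if $X$
determines $Y$ in that model.

A term, atom, or conjunction is \emph{linear} if no variable occurs in it twice.
Two atoms are \emph{adjacent} if they share a non-basic variable. The
\emph{blocks} of a conjunction are its connected components under adjacency, with
repeated atoms deleted. We write $A\prec A'$ (or $A\preceq A'$) if some non-basic
argument of $A$ contains a variable and is a strict subterm (or a subterm) of an
argument of $A'$. An atom $A$ is \emph{strictly maximal} in a conjunction if
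$A'\prec A$ for some atom $A'$ of the conjunction, and $A\prec A'$ for none.

To \emph{unfold} $A$ in $H\If c,L,A,R$ is to replace this clause by the clauses
$(H\If c,d,L,B,R)\vartheta$. There is one for each clause $K\If d,B$ of $\Cls$,
renamed apart, such that $A$ and $K$ have a most general unifier $\vartheta$ and
$(c,d)\vartheta$ is satisfiable.

\medskip\noindent\textbf{Algorithm $\E$.}
The current clauses are initially the goals. The following three procedures are
repeated until there are no current clauses.
\begin{description}
\item[Define-Fold.] For each block $Q$ in the body of a current clause, introduce
a definition $\newp(V)\If Q$, where $V$ lists the basic variables of $Q$, unless
one already exists up to renaming and reordering. Replace each block by the head
of its definition and output the resulting clause.
\item[Unfold.] Mark all body atoms of the new definitions. As long as possible,
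unfold an atom $A$ in a clause such that either (i)~$A$ is marked and strictly
maximal in the body, or (ii)~all atoms of the body are marked and none is
strictly maximal. Atoms introduced by unfolding are unmarked.
\item[Replace.] As long as a body contains atoms $p(t,u)$ and $p(t,u')$ with $p$
functional, delete the second one and apply a most general unifier of $u$ and
$u'$ to the clause. The resulting clauses become the current ones.
\end{description}

A \emph{slice} of a clause chooses, for each of its predicates, one non-basic
argument position or none. Thus it chooses at most one term from each atom. It is
\emph{quasi-descending} if the chosen terms are linear, the terms chosen from
different body atoms share no variable, and a term chosen from the body is a
subterm of the one chosen from the head whenever the two share a variable.
A \emph{slice decomposition} is a set of slices that together choose every
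non-basic position. It is \emph{disjoint} if terms chosen by different slices
share no variable. A \emph{sharing cycle} of a goal is a cycle in the bipartite
graph that joins each of its atoms to the non-basic variables occurring in it.

\begin{definition}[Admissible Input]
An input is \emph{admissible} if every clause of $\Cls$ has a disjoint
decomposition into quasi-descending slices and, for every goal of $\Gs$, the
arguments of each atom are distinct variables and there is no sharing cycle.
\end{definition}

Theorem~3 of~\cite{DFPP18} is the assertion that $\E$ terminates on every
admissible input.

\section{Eliminating Data Structures by Unfolding Pivots}\label{sec:algorithm}

The \emph{skeleton} of an atom or clause is obtained by dropping the constraint
and replacing every term of basic type by a constant~$\bullet$. Conjunctions will
now be treated as sequences.

\begin{definition}[Pivot]
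An atom $A$ of a conjunction is \emph{covered} if, on skeletons, $A\preceq A'$
for some atom $A'$ on its left. The \emph{pivot} of a non-empty conjunction is its
rightmost uncovered atom.
\end{definition}

The pivot exists because the first atom is never covered.

\medskip\noindent\textbf{Algorithm $\Ep$} is Algorithm $\E$ with three changes.
\begin{description}
\item[(M1)] Each goal is first ordered so that every atom shares at most one
non-basic variable with the atoms on its left. Blocks inherit the order of the
body from which they come.
\item[(M2)] \emph{Unfold} makes one step in each new definition: it unfolds the
pivot.
\item[(M3)] A \emph{Replace} step is made only if the unifier exists and binds
basic variables only.
\end{description}

Step (M1) is possible when there is no sharing cycle. Delete repeated atoms, root
each tree of the bipartite graph at an atom, and list the atoms by depth. Then an
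atom can share only its parent variable with earlier atoms. Change (M3) still
allows the \emph{Replace} steps of the running example of~\cite{DFPP18}, which
identify integer results.

\begin{example}
Goal~5 is already ordered. If we always follow the clauses 1--4, the successive
pivots are the left $w$, the left $p$, then $q$, the $p$ produced by $q$, and the
right $w$. The next pivot is $h(\pair{B_2,B_3})$. Unfolding it with clause~2
gives back the same body, which needs no new definition. Unfolding it with the
fact deletes it and cuts the chain.
\end{example}

\section{Correctness and Termination of the Transformation}\label{sec:results}

All results of this section are proved in the Appendix. Besides $I_1$, we use the
following input $I_2$, where $N$ is an integer and $s$ is the successor
constructor of a type of numerals.
\[
\begin{array}{ll}
6. & f(N,s(X)) \If f(N,X)\\
7. & r(s(X),Y) \If r(X,Y)\\
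8. & \false \If f(N,X),\ r(X,Y),\ f(N,Y)
\end{array}
\]

\begin{theorem}[Nontermination of $\E$]\label{thm:non}
The inputs $I_1$ and $I_2$ are admissible, and every execution of $\E$ on either
of them is infinite. On $I_1$ no Replace step ever applies. On $I_2$ the
executions remain infinite if Unfold is changed to make any finite, positive
number of unfolding steps in each definition.
\end{theorem}

Hence it is not enough to change only \emph{Replace}, or only the choice of the
atoms to unfold. The two inputs also show where the sketch in~\cite{DFPP18} fails.
Its argument for Property~P5.2 says that, when unfolding splits an argument into
several terms, these fall into different blocks. In $I_1$, clause~1 splits
$[P|\Ps]$ into two terms that stay in one block. Its argument for Property~P2
says that \emph{Replace} keeps atoms linear, which fails on $I_2$.

\begin{theorem}[Partial Correctness]\label{thm:correct}
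If $\Ep$ terminates, then all predicates in its output have arguments of basic
type only, and the output is satisfiable iff the input is. This remains true if
(M2) is replaced by any rule that makes at least one unfolding step in each
definition.
\end{theorem}

For the termination bound, let $m$ be the largest number of atoms in a goal. Let
$b\geq1$ bound the number of body atoms of the clauses of $\Cls$, and let $\eta$
bound the height of the arguments in the input. Let $v\geq1$ bound the number of
variable occurrences in any atom that is built from the symbols of the input and
has arguments of height at most $\eta$.

\begin{theorem}[Termination of $\Ep$]\label{thm:term}
Algorithm $\Ep$ terminates on every admissible input. The body of each definition
that it introduces has fewer than $b(v+1)^m$ atoms, whose arguments have height at
most~$\eta$.
\end{theorem}

The idea is to group atoms by the goal atom from which they descend. An atom of
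the $i$-th group is unfolded only when the first $i$ groups are connected without
the help of later ones. At that moment the earlier groups bound the size of the
$i$-th group.

For types such as lists of integers, this connectivity is automatic.

\begin{corollary}[List-like Types]\label{cor:lists}
If every constructor has at most one non-basic argument, then
Theorem~\ref{thm:term} also holds with (M2) replaced by the Unfold procedure of
$\E$, with $\prec$ evaluated on skeletons.
\end{corollary}

\section{Related Work and Conclusions}\label{sec:related}

We have shown that the termination theorem of~\cite{DFPP18} fails for
Algorithm~$\E$ and holds, with unchanged hypotheses, for Algorithm~$\Ep$. Thus the
class identified in that paper is indeed one from which data structures can
always be removed. We make no claim about the practical performance of $\Ep$, and
our counterexamples do not affect the experiments reported there.

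The algorithmic scheme, the class of inputs, and the plan of bounding the height
and number of atoms are due to De~Angelis et al.~\cite{DFPP18}. Our conditions
(T1), (T2), and (T4) are close to their Properties P2--P4. The pivot rule and the
count by origins take the place of their Properties P1 and P5. The scheme descends
from deforestation~\cite{Wad90} and from the elimination of unnecessary
variables~\cite{PP95}. Later papers by the same authors~\cite{DFPP20,DFPP21}
develop more powerful algorithms and leave the study of terminating classes aside.
We know of no earlier counterexample to the theorem and of no other proof of a
version of it.

Limet and Salzer~\cite{LS06} prove termination of a procedure based on unfolding
and definition introduction for several classes of logic programs without
constraints, and deduce closure properties of tree tuple languages. The staggered
pairing in $I_1$ is in the spirit of Arnold and Dauchet's proof that linear
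bimorphisms are not closed under composition~\cite{AD82} (see also~\cite{FM13}).
The order (M1) and the deletion of covered atoms are instances of ear removal for
acyclic hypergraphs~\cite{BFMY83}. The proof of Theorem~\ref{thm:correct} is the
usual argument on sizes of proof trees for fold/unfold
transformations~\cite{TS84,EG96}.

It remains to find the largest natural class of inputs on which the unmodified
Algorithm~$\E$ terminates.

\section*{Appendix}

The proofs of the three theorems are independent of one another.

\subsection*{Proof of Theorem~\ref{thm:non} (Nontermination of $\E$)}

For each definite clause of $I_1$ and $I_2$, take one slice that chooses the first
non-basic position of every predicate, and one that chooses the second non-basic
position of the predicates that have one. By inspection these slices are disjoint
and quasi-descending. The bipartite graphs of goals 5 and~8 are paths. So both
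inputs are admissible.

\medskip\noindent\emph{The input $I_2$.}
Every unfolding step yields exactly one clause. After the first \emph{Unfold} its
body has the form $f(N,s^iX),\,r(s^jX,s^kY),\,f(N,s^lY)$. The predicate $f$ is
empty, hence functional, so \emph{Replace} unifies $s^iX$ with $s^lY$. This leaves
a single block of the form
\[
f(N,s^iX),\ r(s^jX,s^kX)
\]
for new values of $i,j,k$, and \emph{Replace} never applies again.

Unfolding $f$ lowers $i$ by one or, if $i=0$, raises $j$ and $k$ by one. Unfolding
$r$ lowers $j$ by one or, if $j=0$, raises $i$ and $k$ by one. In all four cases
$2k-i-j$ increases. So no body is a variant of an earlier one, and every iteration
introduces a new definition.

\medskip\noindent\emph{The input $I_1$.}
Let $\mathcal F$ be the set of conjunctions obtained from the body of goal~5 by
finitely many unfolding steps with clauses 1--4, up to renaming and reordering. A
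member of $\mathcal F$ contains four \emph{list atoms}, one for each atom of
goal~5. We call the second and third the \emph{middle} atoms. The goal variables
have been bound to lists with variable tails, as follows:
\begin{itemize}
\item the elements of $\Ys$ are variables $Y_1,Y_2,\ldots$;
\item the $k$-th element of $\Us$ is a variable or a pair
$\pair{A_{2k-1},A_{2k}}$;
\item the $k$-th element of $\Vs$ is a variable or a pair
$\pair{B_{2k},B_{2k+1}}$.
\end{itemize}
The arguments of the list atoms are suffixes of these lists. The other atoms are
$e(A_n,Y_n)$ for each $Y_n$ consumed by the left middle atom, $e(B_n,Y_n)$ for each
$Y_n$ consumed by the right one, and $h(t)$ for each element $t$ consumed by a $w$
atom.

Unfolding with a fact just deletes an atom. So every body that $\E$ derives is
part of a member of $\mathcal F$, and has no repeated atom. Because of the facts,
no predicate is functional with a non-empty output tuple. Hence \emph{Replace}
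never applies.

\smallskip\noindent
(a) \emph{Every member of $\mathcal F$ is a single block.}
The list atoms are connected through the three tails. Suppose that $Y_n$ occurs in
no list atom, so that both middle atoms have consumed it. If $n$ is odd, the left
one consumed it together with $Y_{n+1}$. Then $e(A_n,Y_n)$ and
$e(A_{n+1},Y_{n+1})$ are both adjacent to the $w$ or $h$ atom that contains
$\pair{A_n,A_{n+1}}$. If $n$ is even, the same holds on the right, with $B$ for
$A$. By downward induction on $n$, every $e$ atom is connected to the list atoms.
Finally, the argument of an $h$ atom either occurs in a middle atom or is a pair
whose variables occur in $e$ atoms.

\smallskip\noindent
(b) \emph{Every member of $\mathcal F$ other than the goal body has a strictly
maximal list atom.}
The left middle atom has consumed an even number of elements of $\Ys$. The right
one has consumed an odd number, or none. So their second arguments differ unless
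neither has been unfolded. In that case a $w$ atom has been unfolded, and its
argument differs from the first argument of its neighbour. Either way, two list
atoms are related by~$\prec$.

Adjacency makes the list atoms a path, and $\prec$ orients each edge in at most
one direction. Moving upwards along $\prec$, we reach a list atom that is above
some atom and below no list atom. It is below no $h$ or $e$ atom either, since
these contain no lists.

\smallskip
Now apply \emph{Unfold} to a definition with body in $\mathcal F$, and follow the
branch that uses clauses 1--4. No $e$ atom is selected on this branch: its
arguments are variables, so it is not strictly maximal, and by (b) case~(ii)
occurs only for the goal body. Unfolding an $h$ atom changes only its mark. So the
procedure cannot stop before it has unfolded a list atom, by (b) or, for the goal
body, by case~(ii). Each such step increases the number of atoms.

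The branch therefore ends in a longer member of $\mathcal F$. By (a), this member
is the body of a definition after the next \emph{Define-Fold}. The first
definition has its body in $\mathcal F$, so $\E$ introduces arbitrarily long
definitions. \qed

\subsection*{Proof of Theorem~\ref{thm:correct} (Partial Correctness)}

The output contains only the predicates $\newp$, whose arguments are basic. Let
$M$ be the least model of $\Cls$.

Suppose that $M$ satisfies $\Gs$. Extend $M$ by making $\newp(V)$ true iff the
body of its definition holds for some values of its non-basic variables. The
clauses produced by \emph{Unfold} and \emph{Replace} follow from $\Cls$ and the
definitions, so they are true. Folding keeps a clause true, because each non-basic
variable occurs in one block only, and not in the head or the constraint. So the
output has a model.

Conversely, let $J$ be a model of the output. The \emph{weight} of a ground
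conjunction true in $M$ is the total size of the smallest proof trees of its
atoms. We claim that, if $\newp(V)\If Q$ is a definition and a ground instance
$Q\gamma$ is true in $M$, then $\newp(V)\gamma$ is true in $J$. We use induction on
the weight of $Q\gamma$.

At each unfolding step, follow the clause at the root of the smallest proof tree
of the selected atom. We reach a clause with a ground instance whose head is
$\newp(V)\gamma$, whose constraint is true, and whose body is true in $M$ and has
smaller weight. By functionality, such an instance still exists after
\emph{Replace}. By induction, the atoms that fold its blocks are true in $J$. The
folded clause then gives the claim.

If $M$ violated a goal, the claim would make $J$ violate the folded goal. So $M$
satisfies $\Gs$. \qed

\subsection*{Proof of Theorem~\ref{thm:term} (Termination of $\Ep$)}

We work with skeletons, so all variables are non-basic. This is legitimate because
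equations between basic terms bind only basic variables. Hence an unfolding step
induces an unfolding step on skeletons, and a \emph{Replace} step allowed by (M3)
merely deletes an atom.

Every clause $K\If B$ of $\Cls$ has the following properties.
\begin{description}
\item[(C1)] The atom $K$ is linear, and so is the conjunction $B$.
\item[(C2)] An argument in $B$ that shares a variable with $K$ is a subterm of an
argument of $K$.
\item[(C3)] No argument of $K$ shares variables with two arguments of one atom of
$B$.
\end{description}
Indeed, by disjointness, arguments that share a variable are chosen by the same
slice. That slice is quasi-descending and chooses at most one argument of each
atom.

Fix an ordered goal with atoms $G_1,G_2,\ldots$ Give $G_i$ the \emph{origin} $i$,
and let the atoms produced by unfolding inherit the origin of the unfolded atom.
Origins never decrease from left to right. Call a conjunction \emph{tame} if:
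\begin{description}
\item[(T1)] for each $i$, the atoms of origin $i$ form a linear conjunction;
\item[(T2)] if two arguments share a variable, one is a subterm of the other;
\item[(T3)] each atom has at most one argument that shares a variable with the
atoms on its left;
\item[(T4)] all arguments have height at most $\eta$.
\end{description}
The goal body is tame by (M1), and deleting atoms preserves tameness. Call an atom
$A$ of a conjunction $Q$ \emph{safe} if:
\begin{description}
\item[(S1)] there is no atom $A'$ in $Q$ with $A\prec A'$;
\item[(S2)] every prefix of $Q$ that contains $A$ is connected.
\end{description}

\begin{lemma}\label{lem:pivot}
The pivot $A$ of a connected tame conjunction is safe.
\end{lemma}

\begin{proof}
Let $D$ be an atom to the right of $A$. It is covered, so one of its arguments
contains a variable and is a subterm of an argument of an atom $D'$ on its left.
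By (T3), no other argument of $D$ shares a variable with the atoms on its left.

Thus every variable that $D$ shares with those atoms occurs in $D'$. So deleting
$D$ from a connected prefix that ends in $D$ leaves it connected. Deleting atoms
from right to left gives (S2).

Suppose that an argument $t$ of $A$ contains a variable and is a strict subterm of
an argument $u$ of an atom $D$. Take $D$ leftmost. Since $A$ is linear and
uncovered, $D$ is to the right of $A$. As $u$ shares a variable with $A$, the first
paragraph shows that $u$ is a subterm of an argument of $D'$. This contradicts the
choice of $D$ and proves (S1).
\end{proof}

\begin{lemma}\label{lem:tame}
Let $Q=(L,A,R)$ be tame and let $A$ satisfy {\rm(S1)}. If $K\If B$ is a clause of
$\Cls$, renamed apart, and $\vartheta$ is a most general unifier of $A$ and $K$,
then $(L,B,R)\vartheta$ is tame.
\end{lemma}

\begin{proof}
The atoms $A$ and $K$ are linear and share no variable. So $A\vartheta=K\vartheta$
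is obtained by laying one tree over the other. It is linear, and its arguments
have height at most $\eta$. It follows that $\vartheta$ sends the variables of $Q$
to linear terms that pairwise share no variable, and does the same for the
variables of the clause. Hence $Q\vartheta$ satisfies (T1)--(T3), and
$K\vartheta\If B\vartheta$ satisfies (C1)--(C3).

By (T2) and (S1), an argument in $Q$ that shares a variable with $A$ is a subterm
of an argument of $A$. Together with (C2), this gives:
\begin{quote}
$(*)$ Every argument in $(L,B,R)\vartheta$ either is a subterm of an argument of
$A\vartheta$, or is unchanged by $\vartheta$ and shares no variable with
$A\vartheta$.
\end{quote}
This proves (T4). Next, a variable common to $B\vartheta$ and $(L,R)\vartheta$
occurs in $A\vartheta$. Since $B\vartheta$ is linear, this gives (T1). It also
gives (T3) for the atoms of $(L,R)\vartheta$.

If an argument in $B\vartheta$ shares a variable with an argument in
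$(L,R)\vartheta$, then by $(*)$ both are subterms of the linear atom $A\vartheta$.
So one contains the other, which gives (T2).

Finally, at most one argument of $A\vartheta$ shares a variable with $L\vartheta$.
By (C3), at most one argument of each atom of $B\vartheta$ shares a variable with
that argument. This gives (T3) for the atoms of $B\vartheta$.
\end{proof}

By the two lemmas and induction, the body of every definition is tame and is
obtained from a goal body by steps of two kinds: deleting atoms (which includes
passing to a block), and unfolding a safe atom of a connected conjunction. Put
\[
N_i=b(v+1)^{i-1},\qquad\text{so that}\qquad N_i=b+v\,(N_1+\cdots+N_{i-1}).
\]
We show, by induction on the number of steps, that there are never more than $N_i$
atoms of origin~$i$.

Initially there is one. Their number can grow only when one of them is unfolded.
Just before that step, the atoms of origin at most $i$ form a connected prefix, by
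(S2). By (T1), no two atoms of origin $i$ share a variable. So either there is only
one of them, or each contains a different variable of the atoms of smaller origin.
There are at most $v(N_1+\cdots+N_{i-1})$ such variables. The step removes one atom
and adds at most $b$, so in both cases at most $N_i$ atoms of origin $i$ remain.

Each definition body thus has at most $N_1+\cdots+N_m<b(v+1)^m$ atoms, with
arguments of height at most $\eta$. These bounds are unaffected when the basic
terms are put back. Hence there are finitely many possible bodies up to renaming.
Every iteration of $\Ep$ is finite, and every iteration but the last introduces a
new body. So $\Ep$ terminates. \qed

\subsection*{Proof of Corollary~\ref{cor:lists} (List-like Types)}

The marks make each call of \emph{Unfold} finite. On skeletons, an unfolding step
changes only the block of the selected atom. The previous proof used (M2) only to
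know that this atom is safe in its block, so it suffices to check safety.

Every argument now contains at most one variable. By (T3), each atom shares at
most one variable with the atoms on its left. So deleting the last atom of a
connected tame conjunction leaves it connected, and (S2) holds for every atom.

In case~(i) of \emph{Unfold}, (S1) holds by definition. For case~(ii), we first
note that $\prec$ has no cycle in a tame conjunction. By (T1) it has no loop. In a
shortest cycle, let $D$ be the rightmost atom, with $D'\prec D\prec D''$. By (T3)
both comparisons use the same argument of $D$, so $D'\prec D''$, and the cycle can
be shortened. Therefore, if any two atoms were related by $\prec$, moving upwards
would lead to a strictly maximal atom. In case~(ii) there is no such atom, so no
two atoms are related and (S1) holds. \qed

\end{document}
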